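# De-Sequentialized Monte Carlo on planar Brownian motion: convergence to a truncated posterior and collapse onto the proposal mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** De-Sequentialized Monte Carlo (dSMC) is a parallel-in-time particle smoother that draws $N$ particles independently at each time and stitches them along a binary tree. Independent proposals are expected to inflate the variance when the state moves slowly. We show that the algorithm can instead concentrate on a wrong answer. Our model is planar Brownian motion on $[0,1]$, discretized in $T$ steps and observed at finitely many times. We use the balanced tree and multinomial resampling. The proposal densities $q$ and auxiliary densities $\nu$ come from fixed positive continuous families with mild tail conditions, and $N\gg T\log\log T$. In this setting dSMC is consistent if and only if $N\gg T\log T$. When $N/(T\log T)\to\kappa<\infty$, it converges to the smoothing distribution conditioned to stay in $\{1/q+1/\nu\le4\pi\kappa\}$, for all but countably many $\kappa$ such that this event has positive limiting probability. If $q=\nu$ is isotropic Gaussian and $\kappa$ is at most its smallest variance, all $N$ trajectories converge uniformly to the proposal mean, whatever the data. Finally, for isotropic linear Gaussian models, using the exact smoothing marginals as proposals truncates a mass of order at least $1/\kappa$. The best proposals truncate a mass exponentially small in $\kappa$, and we find the exponent.

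**Keywords:** Sequential Monte Carlo; Parallel methods; Particle smoothing; Lower bounds; Directed polymers

## 1 Introduction

A state-space model describes a hidden Markov chain $X_0,\dots,X_T$, with initial law $\mathbb P_0$ and transition kernels $P_t$, seen through noisy observations. If $h_t$ is the likelihood of the observation made at time $t$, the smoothing distribution is
$$
\mathbb Q_T(dx_{0:T})=\frac1{L_T}\,\mathbb P_0(dx_0)\prod_{t=1}^TP_t(dx_t\mid x_{t-1})\prod_{t=0}^Th_t(x_t),
$$
where $L_T$ is the marginal likelihood.

Corenflos, Chopin and Särkkä (2022), CCS below, introduced dSMC to approximate $\mathbb Q_T$ and $L_T$ in $O(\log T)$ parallel rounds. The method draws $N$ particles from a proposal $q_t$ at each time, reweights them towards an auxiliary distribution $\nu_t$, and repeatedly joins adjacent blocks by resampling $N$ of the $N^2$ possible pairs. CCS bound its $\mathcal L_p$ error by $O(T^{2+\log_2\Omega}N^{-1/2})$ when the normalized stitching weights are at most $\Omega$.

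CCS single out slowly moving, or "sticky", processes as the weak point of the method. They treat this as a problem of variance and recommend Gaussian approximations of the smoothing marginals as proposals. They also ask what can be gained from better proposals and from letting $\nu_t$ differ from $q_t$. Their bound does not settle these questions: for a planar diffusion with time step $1/T$, the weights reach order $T$ even on a bounded region.

The aim of this article is to answer them for discretized planar Brownian motion, with proposals from fixed continuous families. The model is otherwise easy, since importance sampling from the prior has error $O(N^{-1/2})$ uniformly in $T$. For dSMC the answer is governed by the function
$$
\Psi=\frac1{4\pi}\Big(\frac1q+\frac1\nu\Big).
$$
Roughly, a block of $n$ time steps represents correctly the paths along which $\Psi\log n<N/T$, and loses the others. The particle cloud therefore erodes from the outside as it climbs the tree. What reaches the root can be a posterior truncated at a hard wall, or a single curve.

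### 1.1 Related work

dSMC is an instance of divide-and-conquer SMC (Lindsten et al., 2017). Kuntz, Crucinio and Johansen (2024) prove laws of large numbers, $\mathcal L_p$ inequalities, $O(1/N)$ bias bounds and central limit theorems for this class. They keep the tree fixed, so the bias found here does not appear in their limits. Methods that sum over all paths through independent particle clouds, without resampling, include those of Aitchison (2019), Deligiannidis, Doucet and Rubenthaler (2020), and Brady, Nüsken and Li (2026). Deligiannidis et al. show that $N\propto T$ suffices for their sampler when the weights are bounded above and below. The effect of resampling on sequential algorithms over fine time grids is studied by Chopin et al. (2022) and Zhu et al. (2026).

The nearest mathematical relatives of our results concern planar directed polymers. Caravenna, Sun and Zygouras (2017) found a phase transition when the variance of the disorder is of order $1/\log T$. Berger and Lacoin (2017) and Berger, Caravenna and Turchi (2025) proved sharp extinction results beyond it. Polymers also arise in tracking when the observations supply the disorder (McCulloch and Nahum, 2026). Here the Monte Carlo noise supplies it.

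We borrow three ideas.

- The change of measure in Lemma 3.1 is the one behind particle MCMC (Andrieu, Doucet and Holenstein, 2010) and the conditional dSMC of CCS.
- Lemma 3.2 is a tree version of the expansions of Cérou, Del Moral and Guyader (2011) and Andrieu, Lee and Vihola (2018).
- The multilinear test statistic of Appendix B, and the way we control its mean, come from Berger and Lacoin (2017).

The polymer theorems themselves do not apply. They assume an independent, homogeneous environment, whereas dSMC creates new noise at every node of the tree, with a law that depends on everything below that node. This noise contributes the term $1/\nu$ to $\Psi$. Resampling also turns small weights into absent particles, which is how we prove the collapse.

### 1.2 Contributions

Section 2 gives the assumptions and the two main theorems. The first confines every output trajectory to an explicit region, and the second identifies the limit of the smoothing and likelihood estimates. Section 3 derives both from matching positive and negative results for a single block, which are proved in the appendices. Section 4 applies the theorems to Gaussian proposals and determines how far other proposals can reduce the truncation. Section 5 discusses what remains open.

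## 2 dSMC on a fine time grid

### 2.1 Model and proposals

Let $T+1$ be a power of two, $\Delta=1/T$, and $p_s(z)=(2\pi s)^{-1}e^{-|z|^2/2s}$ for $z\in\mathbb R^2$. Limits are taken along any sequence of such $T$ tending to infinity. The first two assumptions hold throughout, and $\mathbb P_0,s_i,H_i,q,\nu$ do not depend on $T$.

**Assumption 1.** We have $P_t(dx_t\mid x_{t-1})=p_\Delta(x_t-x_{t-1})\,dx_t$. The law $\mathbb P_0$ has a bounded, positive, continuous density and a finite first moment. There are finitely many times $s_i\in(0,1]$ and continuous functions $H_i:\mathbb R^2\to(0,1]$ such that $h_t=\prod_{i:\lceil s_iT\rceil=t}H_i$.

**Assumption 2.** The functions $q,\nu:[0,1]\times\mathbb R^2\to(0,\infty)$ are continuous and tend to $0$ as $|z|\to\infty$, uniformly in $s$. Each $q(s,\cdot)$ and $\nu(s,\cdot)$ is a probability density, with first moment bounded uniformly in $s$. We use $q_t=q(t\Delta,\cdot)$ and $\nu_t=\nu(t\Delta,\cdot)$, except that $\nu_0$ is the density of $\mathbb P_0$, as dSMC requires.

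**Assumption 3.** The ratio $\lambda=N/T$ satisfies $\lambda/\log\log T\to\infty$ and $\lambda/\log T\to\kappa\in[0,\infty]$.

Let $\mathbb Q_\infty$ be the law of Brownian motion $(X_s)_{s\in[0,1]}$ started from $\mathbb P_0$, weighted by $\prod_iH_i(X_{s_i})$ and normalized. Its normalizing constant is $L_\infty>0$.

**Definition 2.1.** Set
$$
\Psi(s,z)=\frac1{4\pi}\Big(\frac1{q(s,z)}+\frac1{\nu(s,z)}\Big),\qquad \Psi_*(s)=\min_z\Psi(s,z),
$$
$$
\Phi_T(x_{0:T})=\max_t\Psi(t\Delta,x_t),\qquad \Phi(X)=\max_s\Psi(s,X_s),\qquad F(\tau)=\mathbb Q_\infty(\Phi\le\tau).
$$
We call $\kappa<\infty$ *regular* if $F$ is positive and continuous at $\kappa$. We also call $\kappa=\infty$ regular, with $F(\infty)=1$.

By Assumption 2, $q$ and $\nu$ are bounded and uniformly continuous, $\Psi$ has compact sublevel sets, and $\Psi_*$ is continuous. Realizing the random walk as Brownian motion on the grid shows that $L_T\to L_\infty$. It also shows that the law of $\Phi_T$ under $\mathbb Q_T$ converges weakly to that of $\Phi$ under $\mathbb Q_\infty$.

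### 2.2 Algorithm

The nodes of the tree are the dyadic intervals $v=\{a_v,\dots,b_v\}$ of $\{0,\dots,T\}$. A node has *level* $\ell$ if $|v|=2^\ell$. Let $\mathbb W_v$ be the law of the random walk on $v$ started from $\nu_{a_v}$, and put
$$
\gamma_v(dx_v)=\prod_{a_v<t\le b_v}h_t(x_t)\,\mathbb W_v(dx_v),\qquad
\omega_c(x_{c-1},x_c)=\frac{p_\Delta(x_c-x_{c-1})h_c(x_c)}{\nu_c(x_c)}.
$$
Then $\gamma_v\le\mathbb W_v$, and $\gamma_v=L_T\mathbb Q_T$ at the root. If $v$ has children $v',v''$ and $c=a_{v''}$, then $\gamma_v=\omega_c\cdot(\gamma_{v'}\otimes\gamma_{v''})$.

At each node, dSMC makes $N$ conditionally independent draws $X_v^1,\dots,X_v^N$ from a distribution $\rho_v$. Let $\eta_v$ be their empirical measure.

- At a leaf $t$, set $\rho_t=q_t$ and $\gamma_t^N=(\nu_t/q_t)\cdot\eta_t$.
- At an internal node, set
$$
\tilde\gamma_v^N=\omega_c\cdot(\gamma_{v'}^N\otimes\gamma_{v''}^N),\quad L_v^N=\tilde\gamma_v^N(1),\quad \rho_v=\tilde\gamma_v^N/L_v^N,\quad \gamma_v^N=L_v^N\eta_v .
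$$

This is Algorithms 1–3 of CCS with multinomial resampling. At the root we write $X^i_{0:T}$, $\mathbb Q_T^N$ and $L_T^N$ for $X_v^i$, $\eta_v$ and $L_v^N$.

### 2.3 Limit theorems

**Theorem 2.1 (Confinement).** *Under Assumptions 1–3 with $\kappa<\infty$, for every $\varepsilon>0$, with probability tending to one,*
$$
\Psi(t\Delta,X_t^i)\le\max\{\kappa,\Psi_*(t\Delta)\}+\varepsilon\qquad\text{for all }i\le N\text{ and }t\le T.
$$

**Theorem 2.2 (Truncated limit).** *Under Assumptions 1–3 with $\kappa$ regular, $L_T^N/L_T\to F(\kappa)$ in probability, and for every $p\in[1,\infty)$,*
$$
\sup_{\|\varphi\|_\infty\le1}\mathbb E\big|\mathbb Q_T^N(\varphi)-\mathbb Q_T(\varphi\mid\Phi_T\le\kappa)\big|^p\longrightarrow0 .
$$

The proofs are in Section 3.3.

**Corollary 2.1.** *Under Assumptions 1–3, let*
$$
\mathrm{err}_T=\sup_{0\le\varphi\le1}\mathbb E\big[|\mathbb Q_T^N(\varphi)-\mathbb Q_T(\varphi)|^p\big]^{1/p}.
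$$
*If $\kappa$ is regular, then $\mathrm{err}_T\to1-F(\kappa)$. In all cases, $\mathrm{err}_T\to0$ if and only if $\kappa=\infty$.*

*Proof.* The total variation distance between $\mathbb Q_T$ and $\mathbb Q_T(\cdot\mid\Phi_T\le\kappa)$ is $\mathbb Q_T(\Phi_T>\kappa)$. This gives the first claim and the case $\kappa=\infty$. If $\kappa<\infty$, take $\tau>\max\{\kappa,\max\Psi_*\}$. Theorem 2.1 gives $\mathbb Q_T^N(\Phi_T>\tau)\to0$ in probability. On the other hand, $\liminf\mathbb Q_T(\Phi_T>\tau)\ge1-F(\tau)>0$, because $\{\Psi\le\tau\}$ is compact and $X_0$ has a positive density. ∎

**Remark 2.1.** For regular $\kappa<\infty$, independent runs agree with each other in the limit, so comparing them does not reveal the error. The estimate $L_T^N$ is unbiased for every $N$, but a fraction $1-F(\kappa)$ of its mean comes from events of vanishing probability.

## 3 Conditional dSMC and the behaviour of a block

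### 3.1 A change of measure

Given a path $x$ on a node $v$, let $\mathbb P^x$ be the law of the algorithm when the first draw $X_u^1$ is set to $x_u$ at every node $u\subseteq v$. This is the conditional dSMC of CCS. Disjoint subtrees are independent under $\mathbb P^x$, as they are under the law $\mathbb P$ of the original algorithm.

**Lemma 3.1.** *If $f\ge0$ is a function of a path $x$ on $v$ and of $\eta=(\eta_u)_{u\subseteq v}$, then*
$$
\mathbb E\int f(x,\eta)\,\gamma_v^N(dx)=\int\mathbb E^x[f(x,\eta)]\,\gamma_v(dx).
$$
*In particular $\mathbb E\gamma_v^N=\gamma_v$, and $\mathbb E\tilde\gamma_v^N=\gamma_v$ for internal $v$.*

*Proof.* At a leaf, exchangeability turns the left side into $\mathbb E[(\nu_t/q_t)(X_t^1)f(X_t^1,\eta)]$, which is the right side. At an internal node it gives
$$
\mathbb E[L_v^Nf(X_v^1,\eta)]=\mathbb E\int\bar f\big(x,(\eta_u)_{u\subsetneq v}\big)\,\tilde\gamma_v^N(dx),
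$$
where $\bar f$ averages $f$ over $X_v^2,\dots,X_v^N$ with $X_v^1=x$. Insert the definition of $\tilde\gamma_v^N$ and apply the induction hypothesis to the two independent children in turn. ∎

For internal $v$ let $M_v(x)=\mathbb E^xL_v^N$. Define
$$
c_u(x)=\frac1{q(a_u\Delta,x_{a_u})}\ \text{ for a leaf},\qquad c_u(x)=\frac{M_u(x)}{\nu(a_u\Delta,x_{a_u})}\ \text{ for an internal node}.
$$
A *chain* in $v$ is a sequence $u_1<\dots<u_k$ of disjoint nodes strictly contained in $v$, listed from left to right. With $C_0$ an upper bound for $\nu$ and $\nu_0$, let
$$
\Sigma_v(x)=C_0\sum_{k\ge1}\ \sum_{u_1<\dots<u_k}\ \prod_{i=1}^k\frac{c_{u_i}(x)}N\ \prod_{i=2}^kp_{(a_{u_i}-b_{u_{i-1}})\Delta}\big(x_{a_{u_i}}-x_{b_{u_{i-1}}}\big).\tag{1}
$$

**Lemma 3.2.** *For internal $v$, the measure $\mathbb E^x\tilde\gamma_v^N$ is at most $\gamma_v$ plus a nonnegative measure of mass at most $\Sigma_v(x)$. In particular $M_v\le1+\Sigma_v$.*

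*Proof.* For internal nodes,
$$
\mathbb E^x\gamma_v^N=\Big(1-\frac1N\Big)\mathbb E^x\tilde\gamma_v^N+\frac{M_v(x)}N\delta_{x_v},\qquad
\mathbb E^x\tilde\gamma_v^N=\omega_c\cdot\big(\mathbb E^x\gamma_{v'}^N\otimes\mathbb E^x\gamma_{v''}^N\big).\tag{2}
$$
The first identity also holds at a leaf, with $\tilde\gamma_t^N=\nu_t$ and $M_t=(\nu_t/q_t)(x_t)$. Expand (2) down the tree and bound $1-1/N$ by $1$. One term is $\gamma_v$. The others are indexed by chains and equal
$$
\prod_i\frac{M_{u_i}}N\delta_{x_{u_i}}(dy_{u_i})\prod_{t\in v\setminus\cup_iu_i}\nu_t(y_t)\,dy_t\ \prod_c\omega_c(y_{c-1},y_c).
$$
The last product is over those $a_v<c\le b_v$ for which $c-1$ and $c$ do not lie in the same $u_i$.

Bound each $h_t$ by $1$ and integrate over $y$. Each $u_i$ with $a_{u_i}>a_v$ contributes $c_{u_i}/N$, and the gaps between nodes contribute the heat kernels in (1). If $a_{u_1}>a_v$, the stretch before $u_1$ contributes at most $C_0$. If $a_{u_1}=a_v$, use $M_{u_1}\le C_0c_{u_1}$. ∎

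### 3.2 Paths that are kept and paths that are lost

Formula (1) suggests where $\Psi$ comes from. The tree has about one leaf and one internal node per time step. A gap of length $j$ contributes $\|p_{j\Delta}\|_2^2=T/(4\pi j)$ on average. Adding a node to a chain therefore multiplies its weight by about $\Psi\log|v|/\lambda$. The next two propositions show that the behaviour of a block changes when this factor crosses $1$. Write
$$
A_v^\tau=\{x_v:\Psi(t\Delta,x_t)\le\tau\text{ for all }t\in v\}.
$$

**Proposition 3.1.** *Under Assumptions 1–2, fix $\tau>0$ and $\theta\in(0,1)$. There are constants $C,\lambda_0$ such that, if $\lambda\ge\lambda_0$ and $v$ is an internal node with $\tau\log|v|\le\theta\lambda$, then*
$$
\operatorname{Var}\gamma_v^N(\varphi1_{A_v^\tau})\le C|v|/N\qquad\text{whenever }\|\varphi\|_\infty\le1 .
$$

**Proposition 3.2.** *Under Assumptions 1–3, let $\kappa<\tau<\tau'<\infty$, and let $n$ be the largest power of two with $\tau\log n\le\lambda$. With probability tending to one, every node $v$ with $|v|=n$ satisfies*
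$$
\gamma_v^N\big((A_v^{\tau'})^c\big)\le T^{-2}.
$$

The proofs are in Appendices A and B. In Proposition 3.2 we have $n\le T^{\kappa/\tau+o(1)}$, while $n$ exceeds every fixed power of $\log T$ for large $T$.

### 3.3 Proofs of the limit theorems

*Proof of Theorem 2.1.* Let $\bar\Psi=\max\{\kappa,\Psi_*\}$. Cover $[0,1]$ by finitely many closed intervals on which $\bar\Psi$ oscillates by at most $\varepsilon/4$. It suffices to treat the times with $t\Delta$ in one such interval $I$. Put
$$
\tau_0=\max_I\bar\Psi+\varepsilon/4,\qquad\tau=\tau_0+\varepsilon/4,\qquad\tau'=\tau+\varepsilon/4 .
$$
Take $n$ as in Proposition 3.2, and consider a node $v$ of size $n$ that contains such a time $t$.

Let $z^*$ minimize $\Psi(t\Delta,\cdot)$. These minimizers lie in a fixed compact set, and $n\Delta\to0$. So there is a fixed $\delta>0$ such that, for large $T$, every path on $v$ that stays within $2\delta$ of $z^*$ belongs to $A_v^{\tau_0}$. A walk started within $\delta$ of $z^*$ does so with probability at least $1/2$. The density $\nu_{a_v}$ and the functions $H_i$ are bounded below near $z^*$. Hence $\gamma_v(A_v^{\tau_0})\ge2c$ for a constant $c>0$.

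Proposition 3.1, applied to $\tau_0$ with $\theta=\tau_0/\tau$, and Chebyshev's inequality give $\mathbb P(L_v^N<c)\le Cn/N$. There are at most $(T+1)/n$ such nodes, so they all have $L_v^N\ge c$ with probability $1-O(1/\lambda)$.

Now apply Proposition 3.2 and recall that $N=O(T\log T)$. With probability tending to one, all these nodes satisfy
$$
\eta_v\big((A_v^{\tau'})^c\big)\le T^{-2}/c<1/N .
$$
Every draw at $v$ then lies in $A_v^{\tau'}$. The restriction to $v$ of an output trajectory is one of these draws, and $\tau'\le\bar\Psi+\varepsilon$ on $I$. ∎

*Proof of Theorem 2.2.* Write $\gamma,\gamma^N$ for the measures at the root, and take any sequence $\varphi=\varphi_T$ with $\|\varphi\|_\infty\le1$. Suppose first that $\kappa<\infty$. For $0<\varepsilon<\kappa$,
$$
\big|\gamma^N(\varphi)-\gamma(\varphi1_{\Phi_T\le\kappa})\big|\le\big|(\gamma^N-\gamma)(\varphi1_{\Phi_T\le\kappa-\varepsilon})\big|+\gamma^N(\Phi_T>\kappa+\varepsilon)+(\gamma^N+\gamma)(|\Phi_T-\kappa|\le\varepsilon).
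$$
The first term tends to $0$ in $\mathcal L_2$ by Proposition 3.1. Since $F(\kappa)>0$ forces $\Psi_*\le\kappa$, the second vanishes with probability tending to one by Theorem 2.1. The expectation of the third has upper limit at most $2\mathbb Q_\infty(|\Phi-\kappa|\le\varepsilon)$, which tends to $0$ with $\varepsilon$. So the left side tends to $0$ in probability.

For $\kappa=\infty$, split at $\Phi_T=\tau$ instead. Use Proposition 3.1 below $\tau$ and the first moment above it, then let $\tau\to\infty$.

Taking $\varphi=1$ gives $L_T^N\to L_\infty F(\kappa)>0$ in probability. Dividing, $\mathbb Q_T^N(\varphi)-\mathbb Q_T(\varphi\mid\Phi_T\le\kappa)\to0$ in probability, and in $\mathcal L_p$ by boundedness. The sequence $\varphi_T$ was arbitrary, so the convergence is uniform. ∎

## 4 Choice of the proposals

We first give a criterion for regularity.

**Lemma 4.1.** *If each $\Psi(s,\cdot)$ is convex and $\Phi(\mu)<\kappa$ for some continuous curve $\mu$, then $\kappa$ is regular.*

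*Proof.* The measure $\mathbb Q_\infty$ has the same null sets as the law $\mathbb G$ of Brownian motion started from $\mathcal N(0,I_2)$. This law has full support in $C([0,1],\mathbb R^2)$, and $\Phi$ is continuous. So $\mathbb G(\Phi\le\tau)>0$ for $\tau>\Phi(\mu)$. Gaussian measures are log-concave (Borell, 1974) and $\Phi$ is convex. Hence $\tau\mapsto\log\mathbb G(\Phi\le\tau)$ is concave, and therefore continuous on $(\Phi(\mu),\infty)$. ∎

### 4.1 Gaussian proposals

**Corollary 4.1.** *Under Assumptions 1 and 3 with $\kappa<\infty$, let $q(s,\cdot)=\nu(s,\cdot)=\mathcal N(\mu(s),\sigma(s)^2I_2)$, with $\mu$ and $\sigma>0$ continuous. Put*
$$
r_\kappa(s)=\sigma(s)\sqrt{2\log^+\big(\kappa/\sigma(s)^2\big)} .
$$

1. *In probability, $\max_{i,t}\big(|X_t^i-\mu(t\Delta)|-r_\kappa(t\Delta)\big)^+\to0$.*
2. *If $\kappa\le\min\sigma^2$, then $\max_{i,t}|X_t^i-\mu(t\Delta)|\to0$ in probability, whatever the observations.*
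3. *If $\kappa>\max\sigma^2$, then Theorem 2.2 applies. The limit is $\mathbb Q_T$ conditioned on $|x_t-\mu(t\Delta)|\le r_\kappa(t\Delta)$ for all $t$.*

*Proof.* Here $\Psi(s,z)=\sigma(s)^2\exp\big(|z-\mu(s)|^2/2\sigma(s)^2\big)$ and $\Psi_*=\sigma^2$. Theorem 2.1 gives the first two claims, and Lemma 4.1 gives the third. ∎

For example, let $X_0\sim\mathcal N(0,I_2)$, and observe the value $0$ at time $1$ with standard Gaussian noise. The exact smoothing marginals are centred, with $\sigma(s)^2=(1+s)(2-s)/3\in[2/3,3/4]$. Use them as proposals, as the Kalman-based scheme in Section 4.1 of CCS would. With $N=\lfloor\frac23T\log T\rfloor$, every output trajectory converges uniformly to $0$. The estimated posterior variances then tend to $0$, although the true ones are at least $2/3$.

### 4.2 The best proposals

Replacing both $q$ and $\nu$ by $(q+\nu)/2$ can only decrease $\Psi$, by convexity of $y\mapsto1/y$. The truncated mass $1-F(\kappa)$ is therefore never reduced by letting $q$ and $\nu$ differ. The shape of the proposal, by contrast, matters a great deal.

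**Corollary 4.2.** *Suppose that $\mathbb Q_\infty$ is Gaussian with marginals $\mathcal N(\mu(s),\sigma(s)^2I_2)$, and let $\bar\sigma=\max\sigma$. The limiting error $1-F(\kappa)$ of Corollary 2.1 satisfies the following.*

1. *If $q=\nu$ are these marginals and $\kappa>\bar\sigma^2$, it is at least $\bar\sigma^2/\kappa$.*
2. *For all $q,\nu$ satisfying Assumption 2 for which $\kappa$ is regular, it is at least $e^{-\kappa/\bar\sigma^2}$.*
3. *There are such $q=\nu$, depending on $\kappa$, for which it equals $e^{-(1+o(1))\kappa/\bar\sigma^2}$ as $\kappa\to\infty$.*

*Proof.* Fix $s$ with $\sigma(s)=\bar\sigma$. The first claim follows from $\mathbb Q_\infty(|X_s-\mu(s)|>r_\kappa(s))=\bar\sigma^2/\kappa$.

On $\{\Psi(s,\cdot)\le\kappa\}$, the density $(q+\nu)/2$ is at least $1/(2\pi\kappa)$. This set therefore has area at most $2\pi\kappa$. Its Gaussian mass is at most that of the centred disc of radius $\sqrt{2\kappa}$, namely $1-e^{-\kappa/\bar\sigma^2}$. This proves the second claim.

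For the third, let $r^2=2\kappa-1$ and $q(s,z)=\nu(s,z)=Z^{-1}\exp\big(-A(|z-\mu(s)|-r)^+\big)$. Choose $A$ so large that $Z<2\pi\kappa$. Then $\Psi(s,\cdot)$ is convex and is less than $\kappa$ on $\{|z-\mu(s)|\le r\}$. Thus $\kappa$ is regular and
$$
1-F(\kappa)\le\mathbb Q_\infty\big(\max_s|X_s-\mu(s)|>r\big).
$$
A bounded centred Gaussian process with maximal variance $\bar\sigma^2$ exceeds $r$ with probability $e^{-(1+o(1))r^2/2\bar\sigma^2}$ (Marcus and Shepp, 1972). Apply this to $\langle e,X_s-\mu(s)\rangle$, indexed by $s$ and unit vectors $e$. ∎

## 5 Discussion

On the model studied here, independent proposals produce a bias that replication does not reveal. Matching the smoothing marginals is a poor remedy. In the truncated regime, a limiting error of $\varepsilon$ then requires $\kappa\ge\bar\sigma^2/\varepsilon$. Nearly flat proposals achieve it with $\kappa\sim\bar\sigma^2\log(1/\varepsilon)$, which is optimal in that regime. No fixed family satisfying Assumption 2 lowers the order $T\log T$ within the range of Assumption 3. This supports the suggestion of CCS to develop pathwise proposals.

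Our results are restricted to planar Brownian dynamics, the balanced tree and multinomial resampling. They do not cover $N=O(T\log\log T)$ or proposal families that change with $T$. When $\kappa$ is not regular and the region of Theorem 2.1 is not a single curve, we obtain confinement but do not identify a limit. Finally, the small parameter is $T/N$, which is logarithmic in $T$ at the critical scale. We make no claim about the accuracy of the limiting constants for moderate $T$.

## A Proof of Proposition 3.1

Constants depend only on the model, the proposals, $\tau$ and $\theta$. Terms $o(1)$ tend to zero as $\lambda\to\infty$, uniformly in all other variables. Write $A_u=A_u^\tau$, and let $E_{b,z}$ denote expectation for the random walk started from $x_b=z$.

**Reduction.** By splitting $\varphi$ into positive and negative parts, we may assume $0\le\varphi\le1_{A_v}$. Lemmas 3.1 and 3.2 and (2) give
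$$
\mathbb E[\gamma_v^N(\varphi)^2]=\int\varphi(x)\,\mathbb E^x[\gamma_v^N(\varphi)]\,\gamma_v(dx)\le\gamma_v(\varphi)^2+\int_{A_v}\Big(\Sigma_v+\frac{1+\Sigma_v}N\Big)d\mathbb W_v .
$$
It therefore suffices to prove
$$
\sup_zE_{a_v,z}[\Sigma_v1_{A_v}]\le C_1|v|/N.\tag{3}
$$
We use induction on the level. Since $|u|/N\le2/\lambda$, for $\lambda\ge4C_1^2$ the induction hypothesis gives
$$
\sup_zE_{a_u,z}[M_u1_{A_u}]\le1+\lambda^{-1/2}\quad\text{for internal }u\subsetneq v.\tag{4}
$$
We derive (3) from (4) alone, so $C_1$ does not grow with the level.

**One step of a chain.** Fix $\theta'\in(\theta,1)$ and put $\tau'=\tau\theta'/\theta$, so that $\tau'\log|v|\le\theta'\lambda$. Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ on $\{\Psi\le\tau\}$ and to $0$ on $\{\Psi\ge\tau'\}$. The functions $\alpha=\chi/(4\pi q)$ and $\beta=\chi/(4\pi\nu)$ are uniformly continuous, and $\alpha+\beta\le\tau'$.

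For $b\in v$ and a node $u\subsetneq v$ with $a_u>b$, let
$$
K(b,z;u)=N^{-1}E_{b,z}\big[p_{(a_u-b)\Delta}(x_{a_u}-z)\,c_u1_{A_u}\big].
$$
The identity $p_s^2=p_{s/2}/(4\pi s)$ and (4) give
$$
K(b,z;u)\le\frac{1+\lambda^{-1/2}}{\lambda(a_u-b)}\,\big(p_{(a_u-b)\Delta/2}*\beta(a_u\Delta,\cdot)\big)(z)\tag{5}
$$
for internal $u$. The same bound holds for leaves with $\alpha$ in place of $\beta$. In particular $K\le w/(a_u-b)$, where $w=2\tau'/\lambda$. If $\bar\ell$ is the level of $v$, then $w\bar\ell\le3$.

The sum of $K$ over $u$ need not be less than $1$, because up to $\bar\ell$ nodes can start just after $b$. We handle this with a weight function. Let $d_\ell(b)$ be the least $d\ge1$ such that $2^\ell$ divides $b+d$, and put
$$
\phi(b)=1+\sum_{\ell=0}^{\bar\ell-1}\frac{w(1+w)^\ell}{d_\ell(b)},\qquad 1\le\phi\le(1+w)^{\bar\ell}\le e^3 .
$$
We claim that
$$
\sum_uK(b,z;u)\phi(b_u)\le\phi(b)-1+\theta'+o(1).\tag{6}
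$$
The nodes of level $\ell$ to the right of $b$ have $a_u-b=d_\ell(b)+i2^\ell$ with $0\le i<|v|2^{-\ell}$. Call $u$ *near* if $i=0$ and *far* otherwise.

**Far nodes.** These satisfy $i2^\ell\le a_u-b\le2i2^\ell$. At level $\ell$, the sum of $1/(a_u-b)$ over far nodes is thus at most $2^{-\ell}(1+\log|v|)$. The part with $a_u-b>|v|/\lambda$ is at most $2^{-\ell}(1+\log2\lambda)$, so those nodes contribute $O(w\log\lambda)=o(1)$ to $\sum K$.

The remaining far nodes have $(a_u-b)\Delta\le2/\lambda$. For them the convolution in (5) is $\beta(b\Delta,z)+o(1)$, or $\alpha(b\Delta,z)+o(1)$ for leaves. Since $\sum_{\ell\ge1}2^{-\ell}=1$,
$$
\sum_{u\text{ far}}K(b,z;u)\le\frac{1+\log|v|}\lambda\big((\alpha+\beta)(b\Delta,z)+o(1)\big)+o(1)\le\theta'+o(1).
$$

Next we bound $\sum_{\text{far}}K\cdot(\phi(b_u)-1)$. Level $\ell$ contributes at most $C2^{-\ell}$. It also contributes at most
$$
e^3w^2\sum_{j<\bar\ell}\ \sum_{r=1}^{|v|}\frac1{r\,d_j(b+r+2^\ell-1)} .
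$$
Split the inner sum into runs of $2^j$ consecutive values of $r$. On each run, $d_j$ takes every value in $\{1,\dots,2^j\}$ once. The first run contributes at most $2$ by Cauchy–Schwarz, and the $i$-th later run at most $(1+j)/(i2^j)$. The double sum is therefore at most $2\bar\ell+4(1+\log|v|)\le C/w$. Summing over levels gives $C\sum_\ell\min(2^{-\ell},w)=o(1)$.

**Near nodes.** There is at most one near node $u$ at each level $\ell$.

If $u$ is a right child, then $a_u$ is an odd multiple of $2^\ell$, so $d_j(b)>2^\ell$ for all $j>\ell$. The sum of $1/d_\ell(b)$ over the levels where this happens is thus at most $1+\sum_{\ell\ge0}2^{-\ell}=3$. These nodes contribute $O(w)$ to (6).

If $u$ is a left child, then $b_u+1$ is an odd multiple of $2^\ell$. So $d_j(b_u)>2^\ell$ for $j>\ell$, and $\phi(b_u)\le(1+w)^{\ell+1}+e^32^{-\ell}$. These nodes contribute at most
$$
\sum_{\ell<\bar\ell}\frac w{d_\ell(b)}\big((1+w)^{\ell+1}+e^32^{-\ell}\big)\le(1+w)(\phi(b)-1)+2e^3w=\phi(b)-1+O(w).
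$$
This proves (6).

**Conclusion.** With the convention $b_{u_0}=b$, let
$$
\Xi(b)=\sup_zE_{b,z}\sum_{k\ge0}\ \sum_{u_1<\dots<u_k}\ \prod_{i=1}^k\frac{c_{u_i}1_{A_{u_i}}}N\,p_{(a_{u_i}-b_{u_{i-1}})\Delta}\big(x_{a_{u_i}}-x_{b_{u_{i-1}}}\big),
$$
where the sum is over chains in $v$ to the right of $b$. The Markov property gives
$$
\Xi(b)\le1+\sup_z\sum_uK(b,z;u)\,\Xi(b_u).
$$
For large $\lambda$, the right side of (6) is at most $\phi(b)-\varepsilon_0$, with $\varepsilon_0=(1-\theta')/2$. Backward induction on $b$ yields $\Xi\le\phi/\varepsilon_0\le e^3/\varepsilon_0$.

Finally, use $1_{A_v}\le\prod_i1_{A_{u_i}}$ in (1) and sum over the fewer than $2|v|$ choices of $u_1$:
$$
E_{a_v,z}[\Sigma_v1_{A_v}]\le C_0\sum_{u_1}\frac{8\pi\tau'}N\,\Xi(b_{u_1})\le\frac{C_1|v|}N .
$$
This is (3). ∎

## B Proof of Proposition 3.2

By Lemma 3.1, a set of paths receives almost no mass if a test can distinguish $\mathbb P^x$ from $\mathbb P$ for most $x$ in the set. We construct such a test from the noise created at the lowest levels of the tree. Throughout, $T$ is large, and all estimates are uniform in the nodes, discs and windows introduced below.

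### B.1 Parameters and localization

Choose $\varepsilon\in(0,1/2)$ and a power of two $m\ge2$ such that
$$
\Big(1-\frac1m\Big)\frac{(1-\varepsilon)\tau'}{\tau(1+4\pi\varepsilon\tau')}>1+3\varepsilon.\tag{7}
$$
Constants may depend on these choices. Let $\Lambda$ be the power of two in $[\log^2T,2\log^2T)$, and set
$$
J=\frac n{m\Lambda},\qquad r=\lfloor n^{1-\varepsilon}\rfloor,\qquad k=\big\lceil\sqrt{\lambda\log\log T}\,\big\rceil,\qquad R=\sqrt{n\Delta}\,\log T .
$$
We have $\log n\sim\lambda/\tau$, $\lambda=O(\log T)$ and $\log\log T\ll k\ll\lambda$. Hence, for every constant $C$,
$$
R\to0,\qquad(\log T)^C=e^{o(k)},\qquad C^kkr/J\to0.\tag{8}
$$

Consider an internal node $u$ with $|u|\le m$ that contains no observation time. For a large fixed $\tau_1$, tightness gives $\gamma_u(A_u^{\tau_1})\ge1-\varepsilon/2$. Proposition 3.1 and Chebyshev's inequality then give
$$
\mathbb P(L_u^N<1-\varepsilon)\le C/N.\tag{9}
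$$
For $|v|=n$, let $\mathcal E_v$ be the event that $L_u^N\ge1-\varepsilon$ for all such $u\subseteq v$. All the $\mathcal E_v$ hold together with probability $1-O(1/\lambda)$.

The paths on $v$ with $|x_{a_v}|>T^5$ or $\max_t|x_t-x_{a_v}|>R$ have $\gamma_v$-mass at most $CT^{-5}+ne^{-(\log T)^2/2}$. By Markov's inequality, with probability tending to one they have $\gamma_v^N$-mass at most $T^{-2}/2$ for every $v$.

Every other path stays in one of a fixed family of at most $T^{12}$ discs $U$ of radius $2R$. Call $(v,U)$ *bad* if $\Psi(t\Delta,z)>\tau'$ for some $t\in v$ and $z\in U$. Let $\mathcal B$ be the set of paths on $v$ that stay in $U$. For each bad pair we shall construct an event $\mathcal T$ such that $\mathcal E_v\setminus\mathcal T$ is determined by $(\eta_u)_{u\subseteq v}$ and
$$
\mathbb P(\mathcal T)\le e^{-\Lambda},\qquad\int_{\mathcal B}\mathbb P^x(\mathcal T^c)\,\gamma_v(dx)\le e^{-\Lambda}.\tag{10}
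$$

Granting this, Lemma 3.1 gives $\mathbb E[\gamma_v^N(\mathcal B)1_{\mathcal E_v\setminus\mathcal T}]\le e^{-\Lambda}$. Therefore
$$
\mathbb P\big(\mathcal E_v\cap\{\gamma_v^N(\mathcal B)>T^{-15}\}\big)\le(1+T^{15})e^{-\Lambda}.
$$
A union bound over the at most $T^{13}$ bad pairs proves the proposition, since $T^{-2}/2+T^{12}T^{-15}\le T^{-2}$.

### B.2 The noise in a slice

Fix a bad pair, and $t\in v$, $z\in U$ with $\Psi(t\Delta,z)>\tau'$. Put
$$
\alpha=\frac1{q(t\Delta,z)+\varepsilon},\qquad
\beta=\begin{cases}1/(\nu(t\Delta,z)+\varepsilon)&\text{if }q(t\Delta,z)\ge1/(4\pi\tau'),\\0&\text{otherwise.}\end{cases}
$$
The function $y\mapsto y/(1+\varepsilon y)$ is increasing and subadditive, so in both cases
$$
\frac{4\pi\tau'}{1+4\pi\varepsilon\tau'}\le\alpha+\beta\le\frac2\varepsilon.\tag{11}
$$
By uniform continuity, $q\le1/\alpha$ on $U$ at all times in $v$. Likewise $\nu\le1/\beta$ there when $\beta>0$. If $\beta>0$, then $z$ lies in a fixed compact set, so $q$ and $\nu$ are also bounded below on $[0,1]\times U$.

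Divide $v$ into $\Lambda$ nodes of equal size, called *windows*. Keep $\Lambda/2$ windows that contain neither time $0$ nor an observation time. Fix one of them and divide it into $J$ nodes of size $m$, called *slices* and numbered $1,\dots,J$.

Give each leaf the weight $w_u=\alpha$ and each internal node of a slice the weight $w_u=\beta$. Nodes of weight zero are omitted below. The total weight of a slice is $\bar w=m\alpha+(m-1)\beta$. Let $I_u=1$ for leaves and $I_u=1\{L_u^N\ge1-\varepsilon\}$ for internal nodes. For a signed measure $\pi$ on paths on $u$, define the function
$$
\mathcal S_u\pi(\cdot)=\int1_U(y_{a_u})\,p_\Delta(\cdot-y_{a_u})\,\pi(dy).
$$
The noise in slice $j$ is the random function
$$
\xi_j=\frac1N\sum_{u\subseteq\text{slice }j}w_u\,\mathcal S_u\Big[\delta_{X_u^1}+I_u\sum_{i=2}^N(\delta_{X_u^i}-\rho_u)\Big].
$$
On $\mathcal E_v$ the bracket equals $N\eta_u-(N-1)\rho_u$, which is determined by the empirical measures.

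**Lemma B.1.** *Under $\mathbb P$, and under $\mathbb P^x$ for every $x\in\mathcal B$, the $\xi_j$ are independent. Their means $\bar\xi_j$ are nonnegative, with $\|\bar\xi_j\|_1\le\bar w/N$. There are functions $V_j\ge0$ such that, for all bounded $f$,*
$$
\operatorname{Var}\int f\xi_j\le\int f^2V_j,\qquad\|V_j\|_\infty\le(1+2\varepsilon)\frac{\bar w}N,\qquad\|V_j\|_1\le\frac{CR^2}N.\tag{12}
$$
*Under $\mathbb P$ we also have $\|\bar\xi_j\|_\infty\le C/N$.*

*Proof.* Slices are disjoint subtrees, which gives independence. Let $f_u=\mathbb E[\mathcal S_u\rho_u]$ under $\mathbb P$, and $f_u=\mathbb E^x[I_u\mathcal S_u\rho_u]$ under $\mathbb P^x$. We first show that
$$
\|f_u\|_\infty\le\frac1{(1-\varepsilon)w_u}+\frac C\lambda,\qquad\|f_u\|_1\le CR^2.\tag{13}
$$
For leaves this follows from $q\le1/\alpha$ on $U$.

For internal nodes we have $I_u\rho_u\le\tilde\gamma_u^N/(1-\varepsilon)$. By (9), $\mathbb E\rho_u$ is thus at most $\gamma_u/(1-\varepsilon)$ plus a measure of mass $C/N$. The same holds for $\mathbb E^x[I_u\rho_u]$ by Lemma 3.2, because $\Sigma_u(x)\le C/N$ on $\mathcal B$. This last bound follows by induction on the level: there are boundedly many chains in $u$, the factors $c_{u'}$ are bounded since $\beta>0$, and each heat kernel in (1) is at most $T\le N$.

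The marginal of $\gamma_u$ at time $a_u$ is $\nu_{a_u}$, which is at most $1/\beta$ on $U$. Together with $\|p_\Delta\|_\infty\le T$ and $1/N\le R^2$, this gives (13).

Order the draws so that descendants precede ancestors. The terms of $\int f\xi_j$ with $i\ge2$ are then martingale differences. By Jensen's inequality, their sum has variance at most
$$
N^{-1}\sum_uw_u^2\int f^2f_u .
$$
The terms with $i=1$ are deterministic under $\mathbb P^x$. Under $\mathbb P$, Cauchy–Schwarz bounds the second moment of their sum by $2m/N$ times the last display. So we may take
$$
V_j=\big(1+\sqrt{2m/N}\big)^2N^{-1}\sum_uw_u^2f_u ,
$$
and (12) follows from (13) and $1/(1-\varepsilon)<1+2\varepsilon$.

Only the terms with $i=1$ contribute to $\bar\xi_j$, which gives its sign and its $L^1$ bound. Under $\mathbb P$ it equals $N^{-1}\sum_uw_uf_u$, which gives the last claim. ∎

### B.3 The test in one window

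Let $g_j=p_{jm\Delta}$, so that $\|g_j\|_\infty=2\|g_j\|_2^2$, and put
$$
\vartheta=\frac{\bar w}N\sum_{j=1}^r\|g_j\|_2^2=\frac{\bar w}{4\pi m\lambda}\sum_{j=1}^r\frac1j .
$$
By (7) and (11), $1+3\varepsilon\le\vartheta\le C$. Following Berger and Lacoin (2017), define
$$
S=\sum_{j_0,\dots,j_k}\int\prod_{i=0}^k\xi_{j_i}(z_i)\prod_{i=1}^kg_{j_i-j_{i-1}}(z_i-z_{i-1})\,dz_{0:k},\qquad s_*=\frac{J\bar w}{2N}\,\vartheta^k .
$$
The sum is over $1\le j_0\le J/2$ and $1\le j_i-j_{i-1}\le r$. By (8), all indices are at most $J$.

**Lemma B.2.** *Under $\mathbb P$, and under $\mathbb P^x$ uniformly in $x\in\mathcal B$, we have $\operatorname{Var}S=o(s_*^2)$.*

*Proof.* Write $\xi_j=\bar\xi_j+\hat\xi_j$ and expand. The centred statistic is $\sum_IS_I$, where the nonempty set $I\subseteq\{0,\dots,k\}$ marks the positions that carry $\hat\xi$. Each term has the form
$$
S_I=\sum_{j_I}\int G_{j_I}(z_I)\prod_{i\in I}\hat\xi_{j_i}(z_i)\,dz_I ,
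$$
with $G_{j_I}$ deterministic. Distinct increasing tuples $j_I$ give orthogonal terms. Applying (12) in one coordinate at a time gives
$$
\operatorname{Var}S_I\le\sum_{j_I}\int G_{j_I}^2\prod_{i\in I}V_{j_i}(z_i)\,dz_I.\tag{14}
$$

If $I=\{0,\dots,k\}$, use the $L^1$ bound on $V_{j_0}$ and the uniform bound on the others. Then (14) is at most $CJR^2N^{-1}((1+2\varepsilon)\vartheta)^k$. Since $R^2N/J=m\lambda\Lambda\log^2T$, the ratio of this bound to $s_*^2$ is at most
$$
C(\log T)^5\Big(\frac{1+2\varepsilon}{1+3\varepsilon}\Big)^k,
$$
which tends to $0$ by (8).

Otherwise choose adjacent positions $i_0\notin I$ and $i_1\in I$. For $i\ne i_0$, let $d(i)\le r$ be the distance between $j_i$ and its neighbour in the direction of $i_0$. Integrating from the two ends towards $i_0$ shows that, for fixed $z_{I^c}$, the $L^2(dz_I)$ norm of the product of the kernels is at most
$$
\Pi=\prod_{i\in I}\|g_{d(i)}\|_2\prod_{i\notin I,\ i\ne i_0}\|g_{d(i)}\|_\infty .
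$$
By Minkowski's inequality, $\|G_{j_I}\|_2\le(\bar w/N)^{|I^c|}\sum\Pi$, where the sum is over the tuples $(j_0,\dots,j_k)$ extending $j_I$.

Insert this in (14), with $V_j\le2\bar w/N$. Use Minkowski's inequality again to take outside the square root the sums over $d(i_1)$ and over $d(i)$ for $i\in I^c\setminus\{i_0\}$. Once these distances are fixed, $j_I$ determines the whole tuple. What remains under the root is a sum of squares over $j_{i_0}\le J$ and over $d(i)$ for $i\in I\setminus\{i_1\}$. Hence
$$
(\operatorname{Var}S_I)^{1/2}\le\sqrt J\,\frac{\bar w}N\Big(\sqrt{\frac{2\bar w}N}\sum_{j\le r}\|g_j\|_2\Big)(2\vartheta)^{(|I|-1)/2}(2\vartheta)^{|I^c|-1}\le\frac{\bar w\sqrt{Jr}}N(2\vartheta)^k ,
$$
where Cauchy–Schwarz bounds the large bracket by $\sqrt{2\vartheta r}$. The sum over the at most $2^{k+1}$ sets $I$ is at most $4^{k+1}\sqrt{r/J}\,s_*$, which is $o(s_*)$ by (8). ∎

**Lemma B.3.** *We have $\mathbb ES=o(s_*)$. There is a function $Y$ of the increments of $x$ in the window such that $\mathbb E^xS=Y(x)$ for $x\in\mathcal B$, and $\mathbb W_v(Y<3s_*/4)\to0$.*

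*Proof.* Under $\mathbb P$, integrate $z_k,\dots,z_0$ in turn. Lemma B.1 gives
$$
0\le\mathbb ES\le\frac{J\bar w}{2N}\Big(\frac{Cr}N\Big)^k=o(s_*).
$$

For $x\in\mathcal B$ we have $\bar\xi_j=N^{-1}\sum_uw_u\,p_\Delta(\cdot-x_{a_u})$. So $\mathbb E^xS$ equals
$$
Y(x)=\sum_{j_0,\dots,j_k}\ \sum_{u_i\subseteq\text{slice }j_i}\ \prod_{i=0}^k\frac{w_{u_i}}N\ E_Z\prod_{i=1}^kg_{r_i}(D_i+Z_i-Z_{i-1}).
$$
Here $r_i=j_i-j_{i-1}$, $D_i=x_{a_{u_i}}-x_{a_{u_{i-1}}}$, and the $Z_i$ are independent with density $p_\Delta$. This formula defines $Y$ for every path $x$.

Since $E|Z_i-Z_{i-1}|^2=4\Delta$, Jensen's inequality bounds the expectation over $Z$ from below by $\prod_ie^{-2/r_i}g_{r_i}(D_i)$. Under $\mathbb W_v$ the $D_i$ are independent centred Gaussians with variance at most $(r_i+1)m\Delta$ in each coordinate. Thus $g_{r_i}(D_i)$ has mean at least $T/(2\pi m(2r_i+1))$, and
$$
\mathbb W_v(Y)\ge\frac{J\bar w}{2N}\Big(\frac{\bar w}{4\pi m\lambda}\sum_{j=1}^r\frac{e^{-2/j}}{j+1/2}\Big)^k\ge s_*\Big(1-\frac C\lambda\Big)^k=(1-o(1))s_* .
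$$

Group the terms by their first index, $Y=\sum_{j_0}Y_{j_0}$. Then $0\le Y_{j_0}\le(\bar w/N)(2\vartheta)^k$. Two of these variables are independent under $\mathbb W_v$ when their indices differ by more than $kr$, because they depend on disjoint sets of increments. The variance of $Y$ is therefore at most $Cs_*^2\,4^kkr/J=o(s_*^2)$. Chebyshev's inequality finishes the proof. ∎

### B.4 Combining the windows

By Lemmas B.2 and B.3 and Chebyshev's inequality, there is a sequence $\delta_T\to0$ such that, in each retained window,
$$
\mathbb P(S>s_*/2)\le\delta_T,\qquad\mathbb W_v(Y<3s_*/4)\le\delta_T,
$$
$$
\mathbb P^x(S\le s_*/2)\le\delta_T+1\{Y(x)<3s_*/4\}\quad\text{for }x\in\mathcal B .
$$
Let $\mathcal T$ be the event that $S>s_*/2$ in at least $\Lambda/4$ of the $\Lambda/2$ retained windows. As noted in Section B.2, $\mathcal E_v\setminus\mathcal T$ is determined by the empirical measures.

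The windows are independent under $\mathbb P$, so $\mathbb P(\mathcal T)\le2^{\Lambda/2}\delta_T^{\Lambda/4}$.

On $\mathcal T^c$, some set of $\Lambda/4$ windows has $S\le s_*/2$. The windows are independent under $\mathbb P^x$, and their functions $Y$ are independent under $\mathbb W_v$. Since $\gamma_v\le\mathbb W_v$,
$$
\int_{\mathcal B}\mathbb P^x(\mathcal T^c)\,\gamma_v(dx)\le2^{\Lambda/2}(2\delta_T)^{\Lambda/4}.
$$
Both bounds are at most $e^{-\Lambda}$ once $\delta_T\le e^{-4}/8$. This proves (10), and with it Proposition 3.2. ∎
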